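\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\title{\bf Convex Sets of Robust Recurrent Neural Networks\\ That Are Universal at Every Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent neural networks (RNNs) with a prescribed incremental $\ell_2$ gain $\gamma$ can be learned by searching a convex set described by a matrix inequality. Such inequalities are only sufficient, so a system whose gain is at most $\gamma$ may be far from every model in the set. We construct larger sets that remove this obstacle. They are jointly convex in the weights, certificate and multipliers, and all of their models are contracting with gain bound $\gamma$. They contain the Robust RNNs and the Lipschitz-bounded recurrent equilibrium networks of Revay, Wang and Manchester. We prove that they approximate \emph{every} time-invariant fading-memory system of incremental gain at most $\gamma$, uniformly over bounded inputs and all time, without any increase in $\gamma$. This holds already for one-layer ReLU, tanh or sigmoid RNNs. For systems of fixed finite memory, the number of trainable weights has the best order attainable by any continuous approximation scheme, certified or not. An example shows that the earlier sets are not universal in this sense.
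\end{abstract}

\section{INTRODUCTION}

A bound on the incremental $\ell_2$ gain of a learned dynamical model limits the effect of input perturbations. It also allows the model to be placed in a feedback loop by a small-gain argument. In such uses the application dictates the bound $\gamma$. One therefore wants a tractable model set that enforces this value and excludes as little else as possible.

Revay, Wang and Manchester \cite{RWM} constructed a convex set $\Theta_\gamma$ of one-layer RNNs with gain bound $\gamma$. They combined incremental quadratic constraints with the implicit models of \cite{TMM}, and showed that, as $\gamma$ varies, their sets cover the stable linear systems and the earlier sets of stable RNNs. Recurrent equilibrium networks (RENs) \cite{REN} enlarge $\Theta_\gamma$ by an implicit layer, and R2DNs \cite{R2DN} put a static 1-Lipschitz deep network in the loop. Later work gives sharp matrix conditions for contraction \cite{Gokhale} and a complete set of quadratic constraints for the repeated ReLU \cite{Noori}. All of these certificates use a quadratic storage function. Richer storage functions have been used to analyze given switched and piecewise-affine systems \cite{LeeDullerud,Waitman}. Outside the neural setting, kernel methods give sufficient conditions for learning nonexpansive operators \cite{vWS}.

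Less is known about what can be approximated once $\gamma$ is fixed. RENs approximate all contracting and Lipschitz systems \cite[Prop.~2]{Youla}, by way of the fading-memory theory of \cite{BoydChua}, but that result does not control the gain of the approximant. For static maps, approximation with an unchanged Lipschitz constant was shown without a certificate in \cite{Eckstein}, and recently for certified vector-valued networks in \cite{Goujon,Murari}. The last two results do not enforce causality or time invariance. Applying them separately to each output of a system with memory $L$ certifies only the gain $\gamma\sqrt{L+1}$.

{\it Contributions:} We extend the main theorem of \cite{RWM} to convex sets $\Theta_\gamma^{K,L}$ that contain $\Theta_\gamma$ and the $\gamma$-Lipschitz RENs (Theorems~\ref{thm:sound} and~\ref{thm:contain}). Each is described by linear matrix inequalities (LMIs) and finitely many scalar linear inequalities. Our main result is that the closure of their union is exactly the class of fading-memory systems with gain at most $\gamma$ (Theorem~\ref{thm:complete}). No family of contracting models with gain bound $\gamma$ can have a larger closure. To our knowledge, no earlier parameterization is known to have this property. We also give an explicit error bound (Theorem~\ref{thm:rate}), show that the number of weights is of optimal order (Theorem~\ref{thm:size}), and transfer the results to the one-layer architecture of \cite{RWM} with its usual activations (Theorem~\ref{thm:relu}). The new ingredient is a cone of dynamic multipliers, certified by a non-quadratic storage function stored as a finite table.

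\noindent{\it Notation.} The space $\ell_{2e}^m$ consists of the sequences $u_0,u_1,\dots$ in $\R^m$, and $\|u\|_T^2=\sum_{t=0}^T|u_t|^2$. Inputs in $\ell_{2e}^m$ are extended by zero to $t<0$. We write $|\cdot|$ for the Euclidean and spectral norms, $|z|_Z^2=z^\top Zz$, and $\Lip(f)$ for the Lipschitz constant. The symbol $\Delta$ denotes the difference between two trajectories, and $\mathbb D_+$ is the set of diagonal matrices with positive diagonal. For a given memory $L$, the window of a sequence $s$ at time $t$ is $s_{[t]}=(s_t,\dots,s_{t-L})$.

\section{Problem Formulation}

Consider models
\begin{equation}\label{eq:ss}
X_{t+1}=\mathsf f_\theta(X_t,u_t),\qquad y_t=\mathsf g_\theta(X_t,u_t),
\end{equation}
with $u_t\in\R^m$, $y_t\in\R^p$ and globally Lipschitz $\mathsf f_\theta,\mathsf g_\theta$.

\begin{definition}
The model \eqref{eq:ss} is \emph{contracting} if there are $C$ and $\alpha<1$ such that $|\Delta X_t|\le C\alpha^t|\Delta X_0|$ for any two solutions with a common input. It has \emph{incremental $\ell_2$-gain bound} $\gamma>0$ if any two solutions satisfy
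\[
\|\Delta y\|_T^2\le\gamma^2\|\Delta u\|_T^2+d_0\qquad\text{for all }T,
\]
where $d_0$ depends only on the two initial states and vanishes when they agree.
\end{definition}

A contracting model has a unique equilibrium for $u=0$. Starting from it defines an operator $S_\theta:\ell_{2e}^m\to\ell_{2e}^p$. Let $U_R$ be the set of inputs with all entries in $[-R,R]$. We compare operators by
\[
\dist_R(S,S')=\sup_{u\in U_R}\ \sup_{t\ge0}|S(u)_t-S'(u)_t|.
\]
The systems to be approximated need not have a finite-dimensional realization.

\begin{definition}
The class $\cS_\gamma$ consists of the operators $S:\ell_{2e}^m\to\ell_{2e}^p$ with the following properties.
\begin{enumerate}
\item[(i)] Time invariance: $S(0,u_0,u_1,\dots)_{t+1}=S(u)_t$.
\item[(ii)] Gain bound: $\|S(u)-S(u')\|_T\le\gamma\|u-u'\|_T$ for all $u,u',T$. In particular, $S(u)_t=f_t(u_t,\dots,u_0)$ for some $\gamma$-Lipschitz maps $f_t$.
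\item[(iii)] Fading memory: for each $R>0$,
\[
\omega_R(L):=\sup_{u\in U_R}\ \sup_{t\ge0}|S(u)_t-f_L(u_t,\dots,u_{t-L})|\longrightarrow0\quad\text{as }L\to\infty.
\]
\end{enumerate}
The subclass with $S(u)_t=f_L(u_{[t]})$ for all $u$ and $t$ is denoted by $\cS_\gamma^L$.
\end{definition}

Property (iii) is also called approximately finite memory \cite{HansonRaginsky}. Every contracting model with gain bound $\gamma$ has $S_\theta\in\cS_\gamma$. Indeed, (i) and (ii) are immediate. Changing the input at one time after another shows that the states reached under $U_R$ form a bounded set, and contraction then gives $\omega_R(L)=O(\alpha^L)$.

Moreover, $\cS_\gamma$ is closed among causal operators under convergence in every $\dist_R$. This is because (i) and (ii) pass to limits, and the numbers $\omega_R(L)$ of two operators differ by at most $2\dist_R$. The following property is therefore the most that a robust model family can have.

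\begin{definition}
A family of models is \emph{$\gamma$-complete} if
\begin{enumerate}
\item each model is contracting and has incremental $\ell_2$-gain bound $\gamma$, and
\item for all $S\in\cS_\gamma$ and $R,\varepsilon>0$, some model satisfies $\dist_R(S,S_\theta)\le\varepsilon$.
\end{enumerate}
\end{definition}

We seek a $\gamma$-complete family made of finite-dimensional convex sets that are specified without reference to $S$.

\section{Complete Sets of Robust RNNs}

\subsection{Model Structure}

Fix integers $k\ge1$, $L\ge0$ and $K\ge1$, and put
\[
d=k(L+1),\qquad \cI=\{-K,\dots,K\},\qquad N=(2K+1)^d-1.
\]
We take the implicit model of \cite{RWM}, include the equilibrium term $D_{21}$ of \cite{REN}, and add a feedback channel from $s_t\in\R^k$ to $r_t\in\R^N$:
\begin{gather}
G\ \left\{\begin{aligned}
Ex_{t+1}&=Fx_t+B_1w_t+B_2u_t+B_3r_t+b_x,\\
y_t&=C_1x_t+D_{11}w_t+D_{12}u_t+D_{13}r_t+b_y,\\
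\Lambda v_t&=C_2x_t+D_{21}w_t+D_{22}u_t+D_{23}r_t+b_v,\\
\mu s_t&=C_3x_t+D_{32}u_t,
\end{aligned}\right.\label{eq:G}\\
w_t=\Phi(v_t),\qquad r_t=\Psi(s_{[t]}).\label{eq:NL}
\end{gather}
Here $x_t\in\R^n$, $v_t,w_t\in\R^q$, $\Lambda\in\mathbb D_+$ and $\mu>0$. The full state is $X_t=(x_t,s_{t-1},\dots,s_{t-L})$. The parameter $\theta$ collects all the coefficients in \eqref{eq:G}.

As in \cite{RWM}, $\Phi$ applies to each entry an activation $\phi$ whose difference quotients lie in $[0,\beta]$. Hence
\begin{equation}\label{eq:slope}
\Delta w_t^\top\Lambda(\beta\Delta v_t-\Delta w_t)\ge0.
\end{equation}
The map $\Psi:\R^d\to\R^N$ has no parameters. Its components are
\[
\psi_j(z)=\sin(j^\top z+\pi/4),\qquad j\in\cI^d\setminus\{0\}.
\]
Together with the constant $1$, they form a basis of the real trigonometric polynomials of degree at most $K$ in each variable. In Section~\ref{sec:relu} we replace them by neurons with activation $\phi$.

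\subsection{Description of $\Psi$ by Dynamic Multipliers}

For a map $f$ from $\R^d$ to a Euclidean space, let $\Gamma(f)$ be the least constant such that
\[
\sum_{t\in\Z}|f(s_{[t]})-f(s'_{[t]})|^2\le\Gamma(f)^2\sum_{t\in\Z}|s_t-s'_t|^2
\]
for all two-sided sequences that differ at finitely many times. This is a seminorm on Lipschitz maps.

\begin{lemma}\label{lem:gamma}
Let $f$ be Lipschitz.
\begin{enumerate}
\item[(a)] $\Lip(f)\le\Gamma(f)\le\sqrt{L+1}\Lip(f)$, and all pairs of sequences satisfy
\[
\sum_{t=0}^T|\Delta f(s_{[t]})|^2\le\Gamma(f)^2\sum_{t=-L}^T|\Delta s_t|^2.
\]
\item[(b)] If the block map $(s_t)_{t=-L}^{H-1}\mapsto(f(s_{[t]}))_{t=0}^{H-1}$ is $g$-Lipschitz for some $H\ge1$, then $\Gamma(f)^2\le(1+L/H)g^2$.
\item[(c)] $\Gamma(f)$ does not increase when one 1-Lipschitz scalar function is applied to every coordinate of the argument. Nor does it increase when $f$ is replaced by $\E f(\cdot+\xi)$, where $\xi$ has bounded i.i.d.\ coordinates.
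\item[(d)] For $k=m$, the operator $u\mapsto(f(u_{[t]}))_{t\ge0}$ lies in $\cS_\gamma^L$ if and only if $\Gamma(f)\le\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the displayed inequality in (a), make the two sequences equal outside $[-L,T]$. The case $T=0$ gives $\Lip(f)\le\Gamma(f)$. The upper bound holds because each $s_t$ occurs in $L+1$ windows. For (b), sum the squared block inequality over all time shifts. Each output is counted $H$ times and each input $H+L$ times. For (c), apply the definition of $\Gamma(f)$ to the transformed sequences. In the second case, add the same i.i.d.\ sequence to $s$ and $s'$ and use Jensen's inequality. In (d), sufficiency follows from (a). For necessity, shift the sequences so that they agree before time $L$, and apply (ii).
\end{proof}

We want to certify $\Gamma(Z^{1/2}\Psi)^2\le\mu$ by finitely many inequalities that are linear in $(Z,\mu)$. We use the classical Fej\'er--Korovkin kernel \cite{Korovkin},
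\[
\kappa(\tau)=\frac{2}{K+2}\Big|\sum_{l=0}^K\sin\frac{\pi(l+1)}{K+2}\,\mathrm e^{\mathrm il\tau}\Big|^2=\sum_{l\in\cI}\kappa_l\,\mathrm e^{\mathrm il\tau}.
\]
It is even and nonnegative, all $\kappa_l$ are positive, $\kappa_0=1$, and $\kappa_1=\cos\frac{\pi}{K+2}$. Let $\xi\in\R^d$ have i.i.d.\ coordinates with density $\kappa/2\pi$ on $[-\pi,\pi]$. Since $\tau^2\le\frac{\pi^2}{2}(1-\cos\tau)$ on this interval,
\begin{equation}\label{eq:moment}
\E\xi=0,\qquad\E|\xi|^2\le\frac{\pi^4d}{4K^2}.
\end{equation}
Let $\tilde\Psi$ have components $\psi_j/(\kappa_{j_1}\cdots\kappa_{j_d})$. Then
\begin{equation}\label{eq:deconv}
\Psi(z)=\E\,\tilde\Psi(z+\xi).
\end{equation}
Put $h=2\pi/(2K+1)$ and define the constant matrices $J(a)=D\tilde\Psi(ha)$ for $a\in\cI^d$. A trigonometric polynomial of degree at most $2K$ has the same mean over $h\cI$ as over the circle. Differentiating \eqref{eq:deconv} and applying this fact in each variable gives
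\begin{equation}\label{eq:quad}
D\Psi(z)=\sum_{a\in\cI^d}\Big(\prod_{i=1}^d\frac{\kappa(ha_i-z_i)}{2K+1}\Big)J(a).
\end{equation}
For the same reason, each factor in the product is a probability distribution on $\cI$.

For a window $\delta=(\delta_0,\dots,\delta_L)$ with blocks in $\R^k$, write $\delta^+=(\delta_0,\dots,\delta_{L-1})$ and $\delta^-=(\delta_1,\dots,\delta_L)$. Set
\[
c=(1+d/K)^2.
\]
Let $\cM$ be the set of pairs $Z\succeq0$, $\mu\ge0$ for which there is a table $V:\cI^{kL}\times\cI^{kL}\to[0,\infty)$ with $V(\cdot,0)=0$ and
\begin{equation}\label{eq:LP}
c\,|J(a)\delta|_Z^2+V(a^+,\delta^+)-V(a^-,\delta^-)\le\mu|\delta_0|^2\qquad\text{for all }a,\delta\in\cI^d.
\end{equation}
For $L=0$ the terms in $V$ are absent. These are $(N+1)^2$ homogeneous linear inequalities in $(Z,\mu,V)$, so $\cM$ is a convex cone.

The table is a storage function for a system over a finite alphabet, as in \cite{Tarraf}. Its dependence on past Jacobians is in the spirit of \cite{LeeDullerud}, but it need not be quadratic in $\delta$.

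\begin{lemma}\label{lem:mult}
Let $Z\succeq0$ and $\vartheta=\frac{1+d/(4K)}{1+d/K}<1$.
\begin{enumerate}
\item[(a)] If $(Z,\mu)\in\cM$, then $\Gamma(Z^{1/2}\Psi)^2\le\vartheta\mu$.
\item[(b)] If $c\,\Gamma(Z^{1/2}\tilde\Psi)^2\le\mu$, then $(Z,\mu)\in\cM$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $a_t,\delta_t\in\cI^k$ for $-L\le t<K$, and extend both sequences by zero to earlier times. Write $\|\delta\|^2=\sum_t|\delta_t|^2$. Sum \eqref{eq:LP} over the windows at $t=-L,\dots,K-1$. The terms in $V$ telescope, with initial value zero and nonnegative final value. Thus
\begin{equation}\label{eq:integer}
c\sum_{t=0}^{K-1}|J(a_{[t]})\delta_{[t]}|_Z^2\le\mu\|\delta\|^2.
\end{equation}

Now let $\delta$ be a nonzero real sequence on the same interval. Scale it so that its largest entry in absolute value is $K$, which gives $\|\delta\|\ge K$. Round each of its $k(K+L)$ entries at random to an adjacent integer, preserving the mean. The rounded entries lie in $\cI$ and have variance at most $1/4$. Apply \eqref{eq:integer} to the rounded sequence and take expectations. By Jensen's inequality and $k(K+L)\le dK$,
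\begin{equation}\label{eq:real}
c\sum_{t=0}^{K-1}|J(a_{[t]})\delta_{[t]}|_Z^2\le\mu\Big(\|\delta\|^2+\frac{k(K+L)}4\Big)\le\mu\Big(1+\frac d{4K}\Big)\|\delta\|^2.
\end{equation}
By homogeneity, the outer inequality holds for every real $\delta$.

Finally, fix a real sequence $s$. Draw the entries of $a_{-L},\dots,a_{K-1}$ independently, each with the distribution that \eqref{eq:quad} assigns to the corresponding entry of $s$. Then $\E J(a_{[t]})=D\Psi(s_{[t]})$ for all $0\le t<K$ simultaneously. By Jensen's inequality again, the outer inequality in \eqref{eq:real} holds with $D\Psi(s_{[t]})$ in place of $J(a_{[t]})$. This bounds the Jacobian of the block map of $Z^{1/2}\Psi$, with $H=K$, at every point. Lemma~\ref{lem:gamma}(b) gives
\[
\Gamma(Z^{1/2}\Psi)^2\le\frac\mu c\Big(1+\frac LK\Big)\Big(1+\frac d{4K}\Big)\le\vartheta\mu.
\]

(b) Let $a,\delta$ be two-sided $\cI^k$-valued sequences with $\delta_t=0$ for $t<-L$, and put
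\[
e_t=c\,|J(a_{[t]})\delta_{[t]}|_Z^2-\mu|\delta_t|^2.
\]
Differentiate the inequality defining $\Gamma(Z^{1/2}\tilde\Psi)$ at $s=ha$, in the direction of $\delta$ with its entries from time $T$ onward set to zero. This gives $\sum_{t<T}e_t\le0$ for every $T\ge0$, and hence
\[
\sum_{t=0}^{T-1}e_t\le-\sum_{t<0}e_t\le\mu\sum_{t=-L}^{-1}|\delta_t|^2.
\]
Let $V$ be the available storage \cite{Willems}. That is, given the values of $a$ and $\delta$ at times $-L,\dots,-1$, take the supremum of $\sum_{t=0}^{T-1}e_t$ over all $T\ge0$ and all $\cI^k$-valued continuations. The choice $T=0$ shows that $V\ge0$. The last display shows that $V$ is finite and $V(\cdot,0)=0$. Prescribing the first step of the continuation gives \eqref{eq:LP}.
\end{proof}

\subsection{Convex Parametrization}

Define the block rows
\begin{gather*}
\mathcal F=[F\ \ B_1\ \ B_2\ \ B_3],\qquad \mathcal W=[0\ \ I\ \ 0\ \ 0],\qquad\mathcal C_3=[C_3\ \ 0\ \ D_{32}\ \ 0],\\
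\mathcal C_i=[C_i\ \ D_{i1}\ \ D_{i2}\ \ D_{i3}]\quad(i=1,2),
\end{gather*}
and consider the constraint
\begin{multline}\label{eq:LMI}
\diag(E+E^\top-P,\ 2\Lambda,\ \gamma I,\ Z)-\beta(\mathcal W^\top\mathcal C_2+\mathcal C_2^\top\mathcal W)\\
-\mathcal F^\top P^{-1}\mathcal F-\frac1\gamma\mathcal C_1^\top\mathcal C_1-\frac1\mu\mathcal C_3^\top\mathcal C_3\succ0.
\end{multline}
For given dimensions $n,q,k$, our model set is
\[
\Theta_\gamma^{K,L}=\{\theta:\ \exists\,P\succ0\text{ and }Z\text{ such that }(Z,\mu)\in\cM\text{ and \eqref{eq:LMI} holds}\}.
\]
By a Schur complement, \eqref{eq:LMI} is an LMI of order $2n+q+m+p+k+N$. The constraints are therefore jointly convex in $(\theta,P,Z,V,\gamma)$. The new certificate $(Z,V)$ has $O(N^2)$ entries.

\begin{theorem}\label{thm:sound}
Every model \eqref{eq:G}, \eqref{eq:NL} with $\theta\in\Theta_\gamma^{K,L}$ is well posed, is contracting, and has incremental $\ell_2$-gain bound $\gamma$.
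\end{theorem}

\begin{proof}
The first two diagonal blocks of \eqref{eq:LMI} give $E+E^\top\succ0$ and $2\Lambda-\beta(D_{21}+D_{21}^\top)\succ0$. The former makes $E$ invertible. The latter is the well-posedness condition of \cite{REN}. For completeness, put $b=\Lambda v-D_{21}\Phi(v)$. By \eqref{eq:slope},
\[
\Delta w^\top\big(2\Lambda-\beta(D_{21}+D_{21}^\top)\big)\Delta w\le2\beta\,\Delta w^\top\Delta b,
\]
so $|\Delta w|$ and $|\Delta v|$ are bounded by a multiple of $|\Delta b|$. The continuous map $v\mapsto b$ is thus injective with closed image. Its image is open by invariance of domain, so it is a bijection with Lipschitz inverse. Hence the model has the form \eqref{eq:ss}.

For two solutions, let $\zeta_t=(\Delta x_t,\Delta w_t,\Delta u_t,\Delta r_t)$ and $Q_t=|E\Delta x_t|_{P^{-1}}^2$. Then
\[
\mathcal F\zeta_t=E\Delta x_{t+1},\quad\mathcal C_1\zeta_t=\Delta y_t,\quad\mathcal C_2\zeta_t=\Lambda\Delta v_t,\quad\mathcal C_3\zeta_t=\mu\Delta s_t.
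\]
As in \cite{RWM}, evaluate \eqref{eq:LMI} on $\zeta_t$, and use \eqref{eq:slope} together with $E+E^\top-P\preceq E^\top P^{-1}E$. For some $\epsilon>0$ independent of the solutions,
\[
Q_{t+1}-Q_t+\epsilon|\zeta_t|^2+\frac1\gamma|\Delta y_t|^2\le\gamma|\Delta u_t|^2+|\Delta r_t|_Z^2-\mu|\Delta s_t|^2.
\]
Lemma~\ref{lem:mult}(a) gives $\Gamma(Z^{1/2}\Psi)^2\le\mu$. Summing and applying Lemma~\ref{lem:gamma}(a), we obtain
\begin{equation}\label{eq:sum}
\epsilon\|\zeta\|_T^2+\frac1\gamma\|\Delta y\|_T^2\le\gamma\|\Delta u\|_T^2+Q_0+\mu\sum_{t=-L}^{-1}|\Delta s_t|^2.
\end{equation}
This proves the gain bound.

Now let $\Delta u=0$. Since $\Delta x_t$ and $\Delta s_t$ are linear in $\zeta_t$, \eqref{eq:sum} gives $\sum_{t\ge0}|\Delta X_t|^2\le C|\Delta X_0|^2$ for a constant $C>1$ independent of the solutions. The same bound holds from any starting time. The tails $\Sigma_t=\sum_{i\ge t}|\Delta X_i|^2$ therefore satisfy $\Sigma_t\le C(\Sigma_t-\Sigma_{t+1})$. It follows that $|\Delta X_t|^2\le\Sigma_t\le C(1-1/C)^t|\Delta X_0|^2$.
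\end{proof}

\subsection{Expressivity of the Model Set}

We first check that no earlier model of \cite{RWM,REN} with gain bound $\gamma$ is lost.

\begin{theorem}\label{thm:contain}
For all $k,K,L$, the set $\Theta_\gamma^{K,L}$ contains every model of $\Theta_\gamma$ \cite{RWM}, and every REN satisfying the $\gamma$-Lipschitz LMI of \cite{REN}, with the same $n$ and $q$.
\end{theorem}

\begin{proof}
Set $B_3,D_{13},D_{23},C_3,D_{32}$ to zero. Take $Z=I$ and $\mu=\mu_1:=c\,\Gamma(\tilde\Psi)^2$, so that $(I,\mu_1)\in\cM$ by Lemma~\ref{lem:mult}(b). Then \eqref{eq:LMI} splits into $I\succ0$ and the inequality of \cite{REN}. For $D_{21}=0$ the latter is the inequality of \cite{RWM}.
\end{proof}

For the approximation results we take $k=m$, so that $d=m(L+1)$. The dimensions $n$ and $q$ are arbitrary.

\begin{theorem}\label{thm:rate}
For all $S\in\cS_\gamma^L$, $R>0$ and $K\ge1$, there is $\theta\in\Theta_\gamma^{K,L}$ with
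\[
\dist_R(S,S_\theta)\le\frac{6\gamma R\,d^{3/2}}K.
\]
Only the $p(N+1)$ weights in $D_{13}$ and $b_y$ depend on $S$. They depend on it linearly, and continuously with respect to $\dist_R$.
\end{theorem}

\begin{proof}
Write $S(u)_t=f(u_{[t]})$, where $\Gamma(f)\le\gamma$ by Lemma~\ref{lem:gamma}(d). Let $\rho=2R/\pi$ and
\[
f^\circ(z)=f\big(\rho\arcsin(\sin z)\big),
\]
with the scalar functions applied to each coordinate. The map $f^\circ$ is $2\pi$-periodic in each variable and equals $f(\rho z)$ on $[-\pi/2,\pi/2]^d$. By Lemma~\ref{lem:gamma}(c), $\Gamma(f^\circ)\le\gamma\rho$.

Convolution with $\kappa$ produces a trigonometric polynomial of degree at most $K$ in each variable. Hence there are $b\in\R^p$ and $A\in\R^{p\times N}$ such that
\[
\E f^\circ(z+\xi)=b+A\tilde\Psi(z),\qquad\E f^\circ(z+\xi+\xi')=b+A\Psi(z).
\]
Here $\xi'$ is an independent copy of $\xi$, and the second identity follows from \eqref{eq:deconv}. Lemma~\ref{lem:gamma}(a),(c) and \eqref{eq:moment} give
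\begin{equation}\label{eq:A}
\Gamma(A\Psi)\le\Gamma(A\tilde\Psi)\le\gamma\rho,\qquad|b+A\Psi(z)-f^\circ(z)|\le\frac{\pi\sqrt{2d}\,\gamma R}K.
\end{equation}

Let $\lambda=\max\{0,1-d/K\}$, so that $\lambda^2c<1$, and fix $\mu$ with $\lambda^2c\gamma\rho^2<\mu<\gamma\rho^2$. Choose
\[
E=P=I,\quad\Lambda=I,\quad D_{32}=\frac\mu\rho I,\quad D_{13}=\lambda A,\quad b_y=\lambda b+(1-\lambda)f(0),
\]
and set the other weights to zero. Put $Z=\lambda^2A^\top A/\gamma+\epsilon I$. For small $\epsilon>0$,
\[
c\,\Gamma(Z^{1/2}\tilde\Psi)^2\le\lambda^2c\gamma\rho^2+\epsilon\mu_1\le\mu,
\]
so $(Z,\mu)\in\cM$ by Lemma~\ref{lem:mult}(b). The matrix in \eqref{eq:LMI} equals $\diag(I,2I,(\gamma-\mu/\rho^2)I,\epsilon I)\succ0$. Thus $\theta\in\Theta_\gamma^{K,L}$.

This model has $s_t=u_t/\rho$, and its equilibrium is $X=0$. For $u\in U_R$, \eqref{eq:A} yields
\[
|y_t-f(u_{[t]})|\le\frac{\pi\sqrt{2d}\,\gamma R}K+(1-\lambda)\gamma R\sqrt d\le\frac{5.5\,\gamma R\,d^{3/2}}K.
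\]
Finally, $A$ and $b$ are fixed linear combinations of Fourier coefficients of $f^\circ$, which depends only on the restriction of $f$ to $[-R,R]^d$. This gives linearity and continuity.
\end{proof}

To pass to fading memory, it is not enough to replace $S$ by the moving window $f_L$, since $\Gamma(f_L)$ may exceed $\gamma$. Averaging over restart times preserves the gain.

\begin{theorem}\label{thm:complete}
For every $\gamma>0$, the family $\bigcup_{K,L}\Theta_\gamma^{K,L}$ is $\gamma$-complete. Its closure among causal operators is exactly $\cS_\gamma$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sound} and the closedness of $\cS_\gamma$, only the approximation property remains. Let $S\in\cS_\gamma$ and define
\[
\bar f(u_{[t]})=\frac1{L+1}\sum_{i=0}^Lf_i(u_t,\dots,u_{t-i}).
\]
Take two-sided inputs that differ at finitely many times. For each $\tau\in\Z$, property (ii) applied to $(u_\tau,u_{\tau+1},\dots)$ gives
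\[
\sum_{i=0}^L|\Delta f_i(u_{\tau+i},\dots,u_\tau)|^2\le\gamma^2\sum_{i=0}^L|\Delta u_{\tau+i}|^2.
\]
By convexity and the substitution $t=\tau+i$,
\[
\sum_t|\Delta\bar f(u_{[t]})|^2\le\frac1{L+1}\sum_\tau\sum_{i=0}^L|\Delta f_i(u_{\tau+i},\dots,u_\tau)|^2\le\gamma^2\sum_t|\Delta u_t|^2.
\]
So $\bar f$ defines an operator $\bar S\in\cS_\gamma^L$, and
\[
\dist_R(S,\bar S)\le\frac1{L+1}\sum_{i=0}^L\omega_R(i).
\]
Each $\omega_R(i)$ is finite, by (iii) and the continuity of the maps $f_i$. The right side therefore tends to zero. Choose $L$ to make it at most $\varepsilon/2$, and apply Theorem~\ref{thm:rate} to $\bar S$ with $K\ge12\gamma Rd^{3/2}/\varepsilon$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:complete} applies to every contracting RNN whose true gain is at most $\gamma$, whether or not it satisfies an LMI. It asserts approximation of that RNN, not membership of its weights in one of the sets.
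\end{remark}

\begin{remark}
For the models in the proof of Theorem~\ref{thm:rate}, the output is linear in $(D_{13},b_y)$. Given finitely many records started from rest, with inputs in $U_R$, minimizing the squared simulation error over this part of $\Theta_\gamma^{K,L}$ is a semidefinite program. The infimum of its values over $K$ and $L$ equals the infimum of the error over all of $\cS_\gamma$.
\end{remark}

\subsection{Size of the Models}

The number $N$ grows exponentially with the window length. We show that this is forced by the class of systems, even when no certificate is required. Following \cite{DHM}, a \emph{continuous scheme with $W$ parameters} for a class of operators is a $\dist_R$-continuous map from the class to $\R^W$, followed by an arbitrary map from $\R^W$ to operators. It has accuracy $\varepsilon$ if it reproduces each member of the class within $\varepsilon$ in $\dist_R$. No stability or gain condition is placed on the operators it returns.

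\begin{theorem}\label{thm:size}
Fix $m,p,\gamma,R$, and let $W(\varepsilon)$ be the least number of parameters of a continuous scheme with accuracy $\varepsilon$. As $\varepsilon\to0$:
\begin{enumerate}
\item[(a)] for the class $\cS_\gamma^L$ with $L$ fixed, $W(\varepsilon)\asymp\varepsilon^{-m(L+1)}$;
\item[(b)] for the class of $S\in\cS_\gamma$ with $\omega_R(i)\le C\alpha^i$ for all $i$, where $C>0$ and $0<\alpha<1$ are fixed, $\log W(\varepsilon)\asymp\log^2(1/\varepsilon)$.
\end{enumerate}
In both cases the order is attained by models in the sets $\Theta_\gamma^{K,L}$, with $W=p(N+1)$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Part (a) follows from Theorem~\ref{thm:rate}. For (b), the average $\bar f$ converges too slowly, so we smooth $f_L$ instead. Let $\sat$ clip each coordinate to $[-R,R]$. For $\sigma>0$ and a standard Gaussian vector $\Xi$, put
\[
g(z)=\E f_L(\sat(z+\sigma\Xi)).
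\]
For $H\ge1$, consider the two maps that send $(u_t)_{t=-L}^{H-1}$ to
\[
\big(f_{t+L}(\sat u_t,\dots,\sat u_{-L})\big)_{t=0}^{H-1}\qquad\text{and}\qquad\big(f_L(\sat u_{[t]})\big)_{t=0}^{H-1}.
\]
The first is $\gamma$-Lipschitz by (ii), and their difference is bounded by $\sqrt H\,\omega_R(L)$. Gaussian smoothing does not increase a Lipschitz constant. It also turns a map bounded by $B$ into a $B/\sigma$-Lipschitz map, as one sees by differentiating the density. The smoothed second map is the block map of $g$. Hence Lemma~\ref{lem:gamma}(b) gives
\[
\Gamma(g)\le\gamma':=\sqrt{1+L/H}\,\big(\gamma+\sqrt H\,C\alpha^L/\sigma\big).
\]
Thus $g(0)+(\gamma/\gamma')(g-g(0))$ defines an operator $S'\in\cS_\gamma^L$, which depends continuously on $S$. Since $f_L$ and $g$ are $\gamma$-Lipschitz,
\[
\dist_R(S,S')\le C\alpha^L+\gamma\sigma\sqrt d+(1-\gamma/\gamma')\gamma R\sqrt d.
\]
Take $\sigma=\varepsilon^2$, $H=K=\lceil\varepsilon^{-2}\rceil$, and the least $L$ with $C\alpha^L\le\varepsilon^5$. This error and the error of Theorem~\ref{thm:rate} for $S'$ are both $O(\varepsilon^2\log^{3/2}(1/\varepsilon))$. Also $\log N=O(\log^2(1/\varepsilon))$.

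\emph{Lower bounds.} We use the antipodal argument of \cite{DHM}. Divide $[-R,R]^d$ into $M^d$ equal cubes with centers $z_i$. Fix a unit vector $e\in\R^p$. For $\nu\in\R^{M^d}$ with $\max_i|\nu_i|=1$, let
\[
f^\nu(z)=\frac{\gamma\,e}{\sqrt{L+1}}\sum_i\nu_i\max\{0,R/M-|z-z_i|\}.
\]
The supports of the summands have disjoint interiors, so $\Lip(f^\nu)\le\gamma/\sqrt{L+1}$. By Lemma~\ref{lem:gamma}, $f^\nu$ defines a member of $\cS_\gamma^L$. Its supremum norm is $\eta=\gamma R/(M\sqrt{L+1})$.

If $W<M^d$, the Borsuk--Ulam theorem gives a $\nu$ for which $f^\nu$ and $f^{-\nu}$ receive the same parameters. These operators are at distance $2\eta$, so one of them is reproduced with error at least $\eta$. Let $M$ be the largest integer with $\eta>\varepsilon$. Then $W(\varepsilon)\ge M^d$, which proves (a).

For (b), take $L=\lfloor\log(1/\varepsilon)/(2\log(1/\alpha))\rfloor$, so that $\alpha^L\ge\sqrt\varepsilon$. For small $\varepsilon$ we have $\eta\le2\varepsilon$ and $M\ge\varepsilon^{-1/2}$. The operators above satisfy $\omega_R(i)\le4\varepsilon\le C\alpha^i$ for $i<L$, and $\omega_R(i)=0$ for $i\ge L$. They therefore belong to the class, and $\log W(\varepsilon)\ge\frac12m(L+1)\log(1/\varepsilon)$.
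\end{proof}

\subsection{Networks with a Standard Activation}\label{sec:relu}

Suppose that $\phi$ or $\phi(\cdot+1)-\phi$ is a bounded, nonconstant, nondecreasing function $\phi_0$ whose derivative has bounded variation. This covers ReLU, tanh and the sigmoid.

\begin{theorem}\label{thm:relu}
For each $k,K,L$ there is a fixed network $\hat\Psi:\R^d\to\R^N$, with one hidden layer and activation $\phi$, such that Theorems~\ref{thm:sound}--\ref{thm:size} remain true when $\hat\Psi$ replaces $\Psi$ in \eqref{eq:NL}. The constraints \eqref{eq:LP} and \eqref{eq:LMI} are unchanged.
\end{theorem}

\begin{proof}
We first show that for $g\in C_c^\infty(\R^d)$ and $\eta>0$ there is a network $\hat g$ with $\hat g(0)=g(0)$ and $\Lip(\hat g-g)\le\eta$ on all of $\R^d$. The method, sampling a ridge representation, is standard; compare \cite{Ongie,Lamperski}. Let $\mathfrak Fg$ be the Fourier transform of $g$. Fourier inversion in polar coordinates gives
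\[
\nabla g(z)=\int_{|e|=1}e\,g_e(e^\top z)\,\mathrm de,\qquad
g_e(\tau)=\frac{1}{2(2\pi)^d}\int_\R\mathrm i\varrho|\varrho|^{d-1}\,\mathfrak Fg(\varrho e)\,\mathrm e^{\mathrm i\varrho\tau}\,\mathrm d\varrho.
\]
The function $\varrho|\varrho|^{d-1}\mathfrak Fg(\varrho e)$ decays rapidly and has two weak derivatives in $L^1$, uniformly in $e$. The real functions $g_e$ are therefore uniformly Lipschitz and uniformly $O(1/(1+\tau^2))$. Normalize $\phi_0$ so that $\int\phi_0'=1$. The functions $\nu\phi_0'(\nu\,\cdot)$ form an approximate identity. For large $\nu$, the integral
\begin{equation}\label{eq:ridge}
\int_{|e|=1}\int_\R e\,g_e(b)\,\nu\phi_0'\big(\nu(e^\top z-b)\big)\,\mathrm db\,\mathrm de
\end{equation}
is thus within $\eta/2$ of $\nabla g(z)$ for all $z$.

Draw independent pairs $(e_i,b_i)$ from the product of the uniform distribution on the sphere and the Cauchy distribution. Let $\varpi(e,b)$ be $g_e(b)$ divided by the sampling density. This is a bounded function. For almost every $z$, the gradient of
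\[
\hat g(z)=\text{const}+\frac1M\sum_{i=1}^M\varpi(e_i,b_i)\,\phi_0\big(\nu(e_i^\top z-b_i)\big)
\]
is the empirical mean corresponding to \eqref{eq:ridge}. We use the Vapnik--Chervonenkis law of large numbers \cite[Secs.~2.4 and 2.6]{vdVW}: for a fixed bounded measurable function, the empirical means of its products with indicators of half-spaces converge almost surely, uniformly over all half-spaces. The left-continuous version of $\phi_0'$ is an integral of indicators of half-lines against a finite signed measure. The sets $\{(e,b):\nu(e^\top z-b)>\tau\}$ are half-spaces of $\R^{d+1}$. So the empirical means converge to \eqref{eq:ridge} uniformly in $z$, and some finite sample gives the required $\hat g$.

Now choose $\chi\in C_c^\infty(\R^d)$ with values in $[0,1]$, equal to $1$ on $\Omega=[-\pi/2,\pi/2]^d$, and with $\Lip(\chi)\le\eta$. Apply the first step to each $\chi\psi_j$ to obtain $\hat\Psi$. Then
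\[
\Lip(\hat\Psi-\chi\Psi)\le\eta\sqrt N,\qquad\sup_\Omega|\hat\Psi-\Psi|\le\frac\pi2\eta\sqrt{Nd}.
\]
Write
\[
\chi(z)\Psi(z)-\chi(z')\Psi(z')=\chi(z)\big(\Psi(z)-\Psi(z')\big)+\big(\chi(z)-\chi(z')\big)\Psi(z').
\]
Since $|\Psi|\le\sqrt N$, the triangle inequality and Lemma~\ref{lem:gamma}(a) give, for every matrix $A$ with $N$ columns,
\[
\Gamma(A\hat\Psi)\le\Gamma(A\Psi)+2\eta\sqrt{N(L+1)}\,|A|.
\]
No nontrivial combination of the $\psi_j$ is constant, so $a\mapsto\Gamma(a^\top\Psi)$ is a norm on $\R^N$. Apply equivalence of norms to the vectors $A^\top e$ with $|e|=1$. This gives $|A|\le C_0\Gamma(A\Psi)$, with $C_0$ depending only on $k,K,L$.

For small $\eta$, therefore, $\Gamma(A\hat\Psi)^2\le\Gamma(A\Psi)^2/\vartheta$ for all $A$. Lemma~\ref{lem:mult}(a) then gives $\Gamma(Z^{1/2}\hat\Psi)^2\le\mu$ for all $(Z,\mu)\in\cM$. The proof of Theorem~\ref{thm:sound} used only this inequality and the Lipschitz continuity of the feature map. Theorem~\ref{thm:contain} is unaffected.

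In Theorem~\ref{thm:rate}, \eqref{eq:A} gives $|A|\le C_0\gamma\rho$, so the output changes by at most $C_0\gamma R\eta\sqrt{Nd}$. For $\eta$ small, depending only on $k,K,L$, this is at most $0.5\,\gamma Rd^{3/2}/K$. The constant $6$ is thus preserved. Theorems~\ref{thm:complete} and~\ref{thm:size} follow as before.
\end{proof}

\begin{remark}
Impose also the linear constraints $D_{21}=0$ and $D_{23}=0$. The model is then a linear system with state $X_t$ in feedback with a single layer of $\phi$-neurons, and a constant neuron supplies the biases. This is precisely the architecture of \cite{RWM}. The resulting convex sets still contain $\Theta_\gamma$, and their union is still $\gamma$-complete. The inner weights of $\hat\Psi$ are fixed, and we do not bound its width. Theorem~\ref{thm:size} counts only the weights that depend on the target.
\end{remark}

\section{Example}

We compare the new sets with the earlier ones on a system with $m=3$, $p=2$ and memory $1$. The comparison is analytical, and we report no training experiments. In this section $\sat$ clips to $[-1,1]$, and $\lambda_t$ is $u_{t,3}/8$ clipped to $[0,1]$. Define $S$ by
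\[
y_{t,1}=\tfrac12\big(|u_{t,1}|-|u_{t,2}|\big),\qquad
y_{t,2}=\tfrac45\big((1-\lambda_t)\sat u_{t-1,1}+\lambda_t\sat u_{t-1,2}\big).
\]

\subsection{Gain of the System}

The pair $(y_{t,1},y_{t+1,2})$ depends only on $(u_{t,1},u_{t,2},u_{t+1,3})$, and these triples are disjoint for different $t$. Let $\delta_1,\delta_2,\delta_3$ be the absolute increments of one triple. Suppose that $\delta_1\ge\delta_2$; the other case is symmetric. By the Cauchy--Schwarz inequality,
\[
|\Delta y_{t,1}|^2\le\tfrac14(\delta_1+\delta_2)^2\le\tfrac13\delta_1^2+\delta_2^2,\qquad
|\Delta y_{t+1,2}|^2\le\big(\tfrac45\delta_1+\tfrac15\delta_3\big)^2\le\tfrac23\delta_1^2+\delta_3^2.
\]
Adding these bounds and summing over $t$ shows that $S\in\cS_1^1$.

\subsection{Results}

By Theorems~\ref{thm:rate} and~\ref{thm:relu}, $\Theta_1^{K,1}$ contains a one-layer ReLU RNN with $\dist_8(S,S_\theta)=O(1/K)$.

In contrast, every Robust RNN, REN or R2DN certified for $\gamma=1$ satisfies
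\begin{equation}\label{eq:quadratic}
|\Delta x_{t+1}|_\Pi^2+|\Delta y_t|^2\le|\Delta x_t|_\Pi^2+|\Delta u_t|^2
\end{equation}
for a constant matrix $\Pi\succeq0$. Suppose that such a model, of any size, is within $1/25$ of $S$ in $\dist_8$. Let $e_1,e_2,e_3$ be the standard basis of $\R^3$. Let $x^1,\dots,x^4$ be the states reached after the first inputs $e_1,e_2,-e_1,-e_2$, respectively.

Cyclically adjacent inputs have squared distance $2$, and the corresponding outputs of $S$ differ by $1$. So \eqref{eq:quadratic} at $t=0$ gives
\[
|x^i-x^{i+1}|_\Pi^2\le2-0.92^2,
\]
with indices modulo $4$. The second input $u_1=0$ separates the outputs of $S$ after $\pm e_1$ by $8/5$. The input $u_1=8e_3$ does the same after $\pm e_2$. So \eqref{eq:quadratic} at $t=1$ gives $|x^1-x^3|_\Pi\ge1.52$ and $|x^2-x^4|_\Pi\ge1.52$. It follows that
\begin{align*}
0\le|x^1-x^2+x^3-x^4|_\Pi^2&=\sum_{i=1}^4|x^i-x^{i+1}|_\Pi^2-|x^1-x^3|_\Pi^2-|x^2-x^4|_\Pi^2\\
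&\le4.6144-4.6208<0,
\end{align*}
a contradiction. The earlier sets therefore have error greater than $1/25$ on this system, whatever their width, depth or state dimension. The error of $\Theta_1^{K,1}$ tends to zero under the same gain bound.

\begin{thebibliography}{99}\small

\bibitem{RWM} M.~Revay, R.~Wang, and I.~R. Manchester, ``A convex parameterization of robust recurrent neural networks,'' \emph{IEEE Control Systems Letters}, vol.~5, no.~4, pp.~1363--1368, 2021. arXiv:2004.05290.

\bibitem{TMM} M.~M. Tobenkin, I.~R. Manchester, and A.~Megretski, ``Convex parameterizations and fidelity bounds for nonlinear identification and reduced-order modelling,'' \emph{IEEE Trans. Automat. Control}, vol.~62, no.~7, pp.~3679--3686, 2017.

\bibitem{REN} M.~Revay, R.~Wang, and I.~R. Manchester, ``Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness,'' \emph{IEEE Trans. Automat. Control}, 2024. arXiv:2104.05942.

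\bibitem{R2DN} N.~H. Barbara, R.~Wang, and I.~R. Manchester, ``R2DN: Scalable parameterization of contracting and Lipschitz recurrent deep networks,'' arXiv:2504.01250.

\bibitem{Gokhale} A.~Gokhale, A.~V. Proskurnikov, Y.~Kawano, and F.~Bullo, ``Contracting neural networks: Sharp LMI conditions with applications to integral control and deep learning,'' arXiv:2604.00119.

\bibitem{Noori} S.~Vahedi Noori, B.~Hu, G.~Dullerud, and P.~Seiler, ``A complete set of quadratic constraints for repeated ReLU and generalizations,'' arXiv:2407.06888.

\bibitem{LeeDullerud} J.-W. Lee and G.~E. Dullerud, ``Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems,'' \emph{SIAM J. Control Optim.}, vol.~45, 2006.

\bibitem{Waitman} S.~Waitman \emph{et al.}, ``Incremental analysis of nonlinear systems with efficient methods for piecewise-affine systems,'' arXiv:1611.08322.

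\bibitem{vWS} H.~J. van Waarde and R.~Sepulchre, ``Kernel-based models for system analysis,'' arXiv:2110.11735.

\bibitem{Youla} R.~Wang, N.~H. Barbara, M.~Revay, and I.~R. Manchester, ``Learning over all stabilizing nonlinear controllers for a partially-observed linear system,'' arXiv:2112.04219.

\bibitem{BoydChua} S.~Boyd and L.~Chua, ``Fading memory and the problem of approximating nonlinear operators with Volterra series,'' \emph{IEEE Trans. Circuits Syst.}, vol.~32, no.~11, pp.~1150--1161, 1985.

\bibitem{Eckstein} S.~Eckstein, ``Lipschitz neural networks are dense in the set of all Lipschitz functions,'' arXiv:2009.13881.

\bibitem{Goujon} A.~Goujon, ``Universality of certifiably 1-Lipschitz ReLU networks,'' arXiv:2611.37762.

\bibitem{Murari} D.~Murari, T.~Furuya, and C.-B. Sch\"onlieb, ``Universal approximation by 1-Lipschitz networks: The vector-valued case,'' arXiv:2612.03560.

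\bibitem{HansonRaginsky} J.~Hanson and M.~Raginsky, ``Universal approximation of input-output maps by temporal convolutional nets,'' in \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{Korovkin} P.~P. Korovkin, \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, 1960.

\bibitem{Tarraf} D.~C. Tarraf, A.~Megretski, and M.~A. Dahleh, ``A framework for robust stability of systems over finite alphabets,'' \emph{IEEE Trans. Automat. Control}, vol.~53, 2008.

\bibitem{Willems} J.~C. Willems, ``Dissipative dynamical systems, part I: General theory,'' \emph{Arch. Rational Mech. Anal.}, vol.~45, pp.~321--351, 1972.

\bibitem{DHM} R.~A. DeVore, R.~Howard, and C.~Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol.~63, pp.~469--478, 1989.

\bibitem{Ongie} G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro, ``A function space view of bounded norm infinite width ReLU nets: The multivariate case,'' in \emph{Int. Conf. Learning Representations}, 2020.

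\bibitem{Lamperski} A.~Lamperski and S.~Salapaka, ``Function gradient approximation with random shallow ReLU networks with control applications,'' arXiv:2410.05071.

\bibitem{vdVW} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}
\end{document}
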